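# Covariate balance and the nonconvex landscape of low-rank treatment rule learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With many treatments, individualized treatment rules (ITRs) are often built on a representation shared by all arms, which makes weighted least squares nonconvex. We show that this landscape is governed by one number, the covariate imbalance $\Gamma\ge1$ that remains after weighting. If the representation is a true bottleneck, spurious local minima are absent for every outcome if and only if $\Gamma=1$. For unrestricted features, this condition is exactly distributional covariate balance. We then determine the cost of imbalance. If the target has rank $s$ and the representation has width at least $25\Gamma s$, every second-order stationary point recovers the target, stably under noise. General condition-number theory requires width of order $\Gamma^2s$. The order $\Gamma s$ is necessary for $s\ge2$ and large $\Gamma$, while for $s=1$ with unconstrained heads the critical order is $\sqrt\Gamma$. Weights that achieve $\Gamma\le4/3$ remove the need for extra width.

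## 1 Introduction

An ITR chooses one of $K$ treatments from a patient's covariates. In observational data the arms have different covariate distributions, so the sample is reweighted before the rule is fitted. Lee, Huling and Chen [1] proposed that the weights which control confounding also produce a good optimization landscape. They analyzed linear rules through the spectrum of a weighted design matrix, and left nonconvex classes such as neural networks open.

For linear rules the objective is convex under any nonnegative weights, so descent always reaches its minimum. The stakes are higher when the score of treatment $a$ is $v_a^T\phi(x)$, where a representation $\phi$ and heads $v_a$ are learned together [4, 5].

For example, let $X=\pm1$ be a fair coin, and give treatment 1 with probability $(1+\tau X)/2$. Let the outcome be $+1$ under treatment 1 and $-1$ under treatment 2. The model $v_a\phi(x)$ fits perfectly with $\phi=1$. With $\phi(x)=x+z$ and optimal heads, however, the unweighted loss is
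$$\frac{1-\tau^2}{2}\Big(\frac1{1+2\tau z+z^2}+\frac1{1-2\tau z+z^2}\Big)=(1-\tau^2)\big(1+(4\tau^2-1)z^2\big)+O(z^4).$$
For $1/2<\tau<1$ there is a spurious local minimum at $z=0$, where both treatments receive the score $\tau x$. This minimum is the confounded explanation of the data, which credits the covariate with the effect of treatment. We show that every imbalanced design has such a minimum for some outcome, and we find the width that compensates for a given imbalance.

**Related Work.** The theory of distributional balancing [3] and of its use in ITR learning [1, 6] concerns statistical error or convex objectives. Ordinary low-rank least squares has no spurious local minima [7]. Examples show that entrywise weights [8] and perturbed metrics [9] can create them. Reweighting has been used to repair nonconvex matrix completion [10], and whitening to repair multi-task representation learning [11]. We have not found an earlier characterization of the benign multi-arm designs.

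For general objectives with condition number $\kappa$, the known guarantees require width of order $\kappa^2s$ [12, 13, 14], and [14] shows that this order is sharp in general. Our Lemma B.1 adapts the fixed-point argument of [12]. Averaging a second-order condition over many directions is a technique from synchronization problems [15, 16]. Our new step is a choice of directions whose average sees the design only through a cross ratio. This ratio is Birkhoff's projective diameter [17], and for unrestricted features it is an odds ratio of the kind used by Rosenbaum [18].

**Contributions.**

- **Balance is necessary and sufficient.** For squared loss and any true bottleneck, the landscape is benign for all outcomes exactly when the arms are balanced (Theorem 3.2).
- **The cost of imbalance.** We reduce the sufficient width from order $\Gamma^2s$ to order $\Gamma s$, bound how bad narrower stationary points can be, and give matching examples (Theorems 3.3–3.5).
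- **Consequences for estimation.** We bound the error of every second-order stationary point under data-dependent, outcome-free weights, and apply the results to deep networks (Theorem 3.6 and Section 4).

## 2 Methods for Low-Rank ITR Estimation

### 2.1 Model Setup

**Weighted Designs.** We observe $(X,A,Y)$ with $X\sim P$, $A\in\{1,\dots,K\}$ and propensity $\pi(a,x)$. Let $\mathcal H$ be a linear space of features. Nonnegative weights define one inner product per arm, in the sample or in the population:
$$\langle g,h\rangle_a=\frac1n\sum_{i:a_i=a}w_i\,g(x_i)h(x_i)\qquad\text{or}\qquad\langle g,h\rangle_a=\int gh\,W_a\,dP,$$
where $W_a(x)=w(a,x)\pi(a,x)$. Our landscape results cover both.

**Decision Functions.** Let $\mathcal V$ be either $\mathbb R^K$ (*free heads*) or $\{y\in\mathbb R^K:\sum_ay_a=0\}$ (*angle-based heads* [2]). A decision function is an element $f=(f_a)$ of $\mathcal H\otimes\mathcal V$, and its rule is $\arg\max_af_a(x)$. Its rank is $\dim\operatorname{span}\{f_a\}$. Put $\langle f,f'\rangle=\sum_a\langle f_a,f'_a\rangle_a$.

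Up to an additive constant, the weighted squared loss is
$$\mathcal L(f)=\|m-f\|^2,$$
where the *target* $m\in\mathcal H\otimes\mathcal V$ is the unconstrained fit. Every $m$ is the target of some outcome, namely $Y=m_A(X)$. For linear features and angle-based heads, $f_a(x)=\mathbf u_a^T\mathbf B^Tx$ and $\|f\|^2=\operatorname{vec}(\mathbf B)^T\boldsymbol\Psi\operatorname{vec}(\mathbf B)$, with the simplex vertices $\mathbf u_a$ and weighted design matrix $\boldsymbol\Psi$ of [1].

**The Nonconvex Problem.** A model of *width* $r$ is $f_a=\Phi v_a$, where $\Phi:\mathbb R^r\to\mathcal H$ is linear and $v\in\mathbb R^r\otimes\mathcal V$. We call $f$ a *second-order point* if, at some such $(\Phi,v)$, the gradient vanishes and the Hessian is positive semidefinite. All local minima qualify.

We call $f_0$ of rank $r$ a *stable minimum* if, for some $\epsilon>0$,
$$\mathcal L(f)\ge\mathcal L(f_0)+\epsilon\|f-f_0\|^2$$
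for all nearby $f$ of rank at most $r$. A *trap* is a stable minimum that is not globally optimal at width $r$.

### 2.2 Measuring Imbalance

Define
$$\Gamma=\max_{a,b}\ \sup_{g,h\in\mathcal H\setminus\{0\}}\frac{\|g\|_a^2\,\|h\|_b^2}{\|g\|_b^2\,\|h\|_a^2}.\tag{1}$$
In finite dimension, let $\Sigma_a$ be the Gram matrices. Then $\Gamma$ is the largest ratio of extreme eigenvalues of any $\Sigma_a^{-1}\Sigma_b$, so $\Gamma=1$ says that the $\Sigma_a$ are proportional. For $\mathcal H=L^2(P)$, (1) becomes
$$\Gamma_\infty=\max_{a,b}\ \operatorname*{ess\,sup}_{x,x'}\frac{W_a(x)W_b(x')}{W_b(x)W_a(x')}.$$
Thus $\Gamma_\infty=1$ says that all arms have the same weighted covariate distribution after normalization. In the population, $\Gamma\le\Gamma_\infty$ for every feature space.

## 3 Statement of results

**Assumption 3.1** (Nondegenerate design). The norms $\|\cdot\|_a$ are equivalent Hilbert norms on $\mathcal H$.

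This is assumed throughout. It holds if the Gram matrices are nonsingular, or if $\mathcal H=L^2(P)$ and each $W_a$ is bounded away from $0$ and $\infty$. Results apply to both kinds of heads unless stated otherwise.

### 3.1 Landscape Guarantees

**Theorem 3.2** (Balance characterizes benign landscapes). *Fix $1\le r<\min(\dim\mathcal H,\dim\mathcal V)$. The following are equivalent:*

**(i)** $\Gamma=1$.

**(ii)** *For every target, every second-order point is a global minimum at width $r$.*

**(iii)** *No target has a trap.*

*Moreover, if $\Gamma<2$, every second-order point $f$ satisfies*
$$\mathcal L(f)\le\Big(\frac\Gamma{2-\Gamma}\Big)^2\inf_{\operatorname{rank}c\le r}\mathcal L(c).$$
*For free heads and any $1<\gamma<\Gamma$, some target has a trap whose loss exceeds $\gamma$ times this infimum.*

Next we compare second-order points with any $c$ of rank at most $s$. Measure the misfit of $c$ by
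$$\nu(c)=\sup\{\langle m-c,D\rangle:\ D\in\mathcal H\otimes\mathcal V,\ \|D\|\le1,\ \operatorname{rank}D\le r+s\}.$$

**Theorem 3.3** (Width linear in the imbalance). *Suppose that either* **(i)** *$r\ge25\Gamma s$, or* **(ii)** *$r\ge s$ and $\Gamma\le4/3$. Then every second-order point $f$ satisfies*
$$\|f-c\|\le3\nu(c)\qquad\text{for all $c$ of rank at most $s$}.\tag{2}$$
*In particular, $f=m$ whenever $\operatorname{rank}m\le s$.*

**(iii)** *For free heads and $\operatorname{rank}m=1$, the condition $r>4\sqrt\Gamma$ already forces $f=m$.*

Part (i) does not follow from preconditioning the general theory. Take free heads, $K$ covariate values and $W_a(x)=\Gamma^{\mathbf 1\{x>a\}}$. This design has imbalance $\Gamma$. The product of its entries along a cyclic shift is $\Gamma^{K-1}$ times the product along the diagonal, whereas the two products agree for any tensor product norm. So every change of basis in the features and heads leaves $\kappa\ge\Gamma^{1-1/K}$.

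Narrow models also admit a guarantee. Write $\mathcal E(f)=\mathcal L(0)-\mathcal L(f)$ for the explained signal.

**Theorem 3.4** (Arbitrary width). *For all $r,s\ge1$, every second-order point $f$ and every $c$ of rank at most $s$ satisfy*
$$\mathcal E(c)\le\big(\sqrt{\Gamma s/r}+1+1/r\big)^2\,\mathcal E(f).$$

**Theorem 3.5** (Sharpness). *The following occur in unweighted populations with positive propensities.*

**(i)** *Let $r,s\ge1$ and $1\le\gamma<\Gamma_0$. There is a design with finitely many covariate values, $\mathcal H=L^2(P)$ and $\Gamma_\infty=\Gamma_0$, together with a target, a stable minimum $f_0$ and a $c$ of rank $s$, such that $\mathcal E(c)=(\gamma s/r)\,\mathcal E(f_0)>0$. If $r<\gamma s/8$, then (2) fails.*

**(ii)** *Let $\Gamma_0\ge63$ and $s\le r\le(s-1)\Gamma_0/7+\frac34\sqrt{\Gamma_0}$. There is a design with linear features and $\Gamma\le\Gamma_0$, and a target of rank $s$, that has a trap. With ties broken uniformly, the rule at this trap has the same value as uniformly random allocation.*

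The leading term $\Gamma s/r$ in Theorem 3.4 is therefore exact. For large $\Gamma$, the worst-case width needed for exact recovery is $\Theta(\Gamma s)$ when $s\ge2$, and $\Theta(\sqrt\Gamma)$ when $s=1$ with free heads.

**Binary Outcomes.** Theorem 3.3(i) extends to any weighted empirical loss $\mathcal R$ whose per-sample second derivative lies in $[\alpha^-,\alpha^+]$, with $\alpha^->0$, on the segment from $f$ to $c$. This includes logistic loss with bounded activations. Define $\nu(c)$ using $-\nabla\mathcal R(c)$ in place of $m-c$. If $r\ge25(\alpha^+/\alpha^-)^2\Gamma s$, then $\|f-c\|\le3\nu(c)/\alpha^-$ (Appendix C).

### 3.2 Statistical Guarantees

Let $\dim\mathcal H=p$ and $y_i=\mu(x_i)+\delta_{a_i}(x_i)+\varepsilon_i$, where $\delta\in\mathcal H\otimes\mathcal V$ has rank at most $s$. Given all $(x_i,a_i)$, let the errors be independent, centered and $\sigma$-sub-Gaussian. The weights may be any functions of $(x_j,a_j)_{j\le n}$ with values in $[0,\bar w]$. The residual confounding is
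$$b_n=\sup_{\|D\|\le1}\frac1n\sum_iw_i\,\mu(x_i)D_{a_i}(x_i).$$

**Theorem 3.6** (Error of all second-order points). *Let the sample imbalance satisfy condition (i) or (ii) of Theorem 3.3. There is a universal constant $C$ such that, with conditional probability at least $1-\alpha$, every second-order point satisfies*
$$\|f-\delta\|\le3b_n+C\sigma\sqrt{\frac{\bar w\,\{r(p+K)\log(e\Gamma)+\log(2/\alpha)\}}n}.$$

## 4 Applications

**Deep Networks.** Consider $f_a(x)=v_a^TMh_\theta(x)$, where $h_\theta$ is a square-integrable last hidden layer and $M$ has $r$ rows.

**Corollary 4.1.** *Use the population loss, with each $W_a$ bounded away from $0$ and $\infty$, and let $r<\min(\dim L^2(P),\dim\mathcal V)$.*

**(i)** *Every local minimum in $(\theta,M,v)$ obeys the upper bounds of Section 3.1, with $\mathcal H=\operatorname{span}h_\theta$ and with $\Gamma_\infty$ in place of $\Gamma$. Under distributional balance, $(M,v)$ is therefore globally optimal for the learned features.*

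**(ii)** *Without distributional balance, there are an outcome, an $f_0$ of rank $r$, and $\epsilon,\Delta>0$ with the following property, for every architecture. Any $L^2$-continuous training path that starts within $\epsilon$ of $f_0$ and never increases the loss stays at least $\Delta$ above the optimal rank-$r$ loss.*

*Proof.* For (i), freeze $\theta$. For (ii), apply Theorem 3.2 to $L^2(P)$. Quadratic growth prevents the path from leaving a small ball around the trap. ∎

**Energy Balancing Weights.** Suppose that $0<\pi<1$, the covariate space is compact, and $\mathcal H$ is a fixed finite-dimensional space of continuous functions with nonsingular Gram matrix under $P$. By [3, Theorem 3.1], applied to each arm against the rest, each normalized energy-weighted covariate distribution converges weakly to $P$ almost surely. Hence $\Gamma\to1$, and Theorem 3.6 eventually applies at width $r=s$, however strong the confounding. If $\mu$ is continuous, the heads are angle-based, and each arm has total weight $n$, then also $b_n\to0$.

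**A Finite-Sample Construction.** Let $h$ be a basis of $\mathcal H$ with nonsingular pooled Gram matrix $\hat\Sigma$. Put $R=\max_ih(x_i)^T\hat\Sigma^{-1}h(x_i)$ and suppose $\pi\ge\pi_0$. Consider the semidefinite feasibility problem
$$0\le w_i\le1/\pi_0,\qquad\tfrac{13}{14}\hat\Sigma\preceq\Sigma_a\preceq\tfrac{15}{14}\hat\Sigma\quad\text{for all }a.$$
Any solution has $\Gamma\le(15/13)^2<4/3$. Given the covariates, the matrix Chernoff bound [19] shows that the unknown inverse propensities are feasible with probability at least $1-2pK\exp\{-n\pi_0/(588R)\}$. No propensity model is needed to find a solution.

## 5 Discussion and Limitations

For shared representations, the link between balance and optimization proposed in [1] is an equivalence. Imbalance that the weights leave behind must, in the worst case, be paid for in width.

Our lower bounds exhibit traps but do not say how often random initialization reaches them. The positive result for networks is relative to their learned features. Theorem 3.5(ii) bounds the imbalance of linear features and does not bound $\Gamma_\infty$. For $s=1$ with angle-based heads, we place the exact-recovery width only between orders $\sqrt\Gamma$ and $\Gamma$. The equivalence is specific to squared loss, and the sample results need at least $p$ observations in each arm.

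# A Preliminaries

Linear maps on $\mathcal H$ act on decision functions arm by arm. We write $\mathbf 1_j$ for a coordinate vector. With $\lambda_a=\inf_h\|h\|_a^2/\|h\|_1^2$, definition (1) gives
$$\lambda_a\|h\|_1^2\le\|h\|_a^2\le\Gamma\lambda_a\|h\|_1^2.\tag{3}$$
Hence $\|D\|_*^2=\sum_a\lambda_a\|D_a\|_1^2$ is a tensor product Hilbert norm on $\mathcal H\otimes\mathcal V$, and $\|D\|_*^2\le\|D\|^2\le\Gamma\|D\|_*^2$.

**Lemma A.1** (Stationarity). *Let $f$ be a second-order point, $e=m-f$ and $S=\operatorname{span}\{f_a\}$. If $\operatorname{rank}f<r$, then $e=0$. Otherwise, for all linear $N:S\to\mathcal H$ and all $\eta\in S\otimes\mathcal V$,*
$$\langle e,Nf+\eta\rangle=0,\qquad2\langle e,N\eta\rangle\le\|Nf+\eta\|^2,\tag{4}$$
$$|\langle e,N\eta\rangle-\langle Nf,\eta\rangle|\le\|Nf\|\,\|\eta\|.\tag{5}$$

*Proof.* Expanding along $(\Phi+t\Delta,v+tu)$ gives
$$\langle e,\Delta v+\Phi u\rangle=0,\qquad2\langle e,\Delta u\rangle\le\|\Delta v+\Phi u\|^2.$$
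If $\operatorname{rank}f<r$, there is a unit $z\in\mathbb R^r$ with $\Phi z=0$ or with $z\perp v_a$ for all $a$. Take $\Delta=hz^T$ and $u=z\otimes y$. One of these can be multiplied by any real number without changing the right side of the inequality. So $\langle e,h\otimes y\rangle=0$ for all $h,y$, and $e=0$.

Otherwise take $\Delta=N\Phi$ and $u=\Phi^{-1}\eta$ to get (4). Replacing $(N,\eta)$ by $(\pm tN,\eta/t)$ and optimizing over $t$ gives (5). ∎

**Lemma A.2** (Trace bound). *Let $A,B$ be linear maps from $\mathbb R^k$ to Hilbert spaces. Let $\beta$ be a bilinear form of rank at most $\ell$ with $|\beta(u,v)|\le\|Au\|\|Bv\|$. Then*
$$\Big|\sum_i\beta(\mathbf 1_i,\mathbf 1_i)\Big|\le\sqrt\ell\ \Big\|\sum_iA\mathbf 1_i\otimes B\mathbf 1_i\Big\|.$$

*Proof.* We can write $\beta(u,v)=\langle Au,TBv\rangle$, where $T$ is a contraction of rank at most $\ell$ between the ranges of $B$ and $A$. The sum on the left is the Hilbert–Schmidt pairing of $T$ with the tensor on the right, and $\|T\|_{\rm HS}\le\sqrt\ell$. ∎

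We apply this lemma with dual bases. Let $\mathcal Z$ and $\mathcal G$ be finite-dimensional spaces with bases $z_j$, $g_k$ and dual bases $z^j$, $g^k$. For $i=(j,k)$ put
$$N_i=g_k\,z^j(\cdot):\mathcal Z\to\mathcal G,\qquad Y_i=z_j\,g^k(\cdot):\mathcal G\to\mathcal Z.$$
For any linear $F:\mathcal Z\to\mathcal Z$, direct summation gives
$$\sum_iN_iFY_i=(\operatorname{tr}F)\,I,\qquad\sum_iN_iz\otimes Y_ig=g\otimes z.\tag{6}$$
The second identity exchanges two vectors between two norms. This is how the cross ratio (1) enters.

**Profiling Free Heads.** Let $\mathcal H=\mathbb R^r\oplus\mathbb R^s$ with Gram matrices $\Sigma_a$. For $Z\in\mathbb R^{r\times s}$, put
$$S_Z=\{(u,-Z^Tu):u\in\mathbb R^r\},\qquad\Theta=\binom Z{I_s}.$$
Let $f^Z_a$ be the $a$-orthogonal projection of $m_a$ onto $S_Z=\ker\Theta^T$. Then
$$G(Z):=\mathcal L(f^Z)=\sum_am_a^T\Theta(\Theta^T\Sigma_a^{-1}\Theta)^{-1}\Theta^Tm_a.\tag{7}$$

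Suppose $f^0$ has rank $r$. Every nearby $f$ of rank at most $r$ spans some $S_Z$ with $Z$ small. For such $f$, we have $\mathcal L(f)=G(Z)+\|f-f^Z\|^2$ and $\|f^Z-f^0\|=O(\|Z\|)$. So $f^0$ is a stable minimum if $\nabla G(0)=0$ and $\nabla^2G(0)\succ0$.

Conversely, a second-order point spanning $S_0$ equals $f^0$. It has $\nabla^2G(0)\succeq0$, because $f^Z$ has a factorization that depends smoothly on $Z$.

# B Proof of Theorem 3.2

**Lemma B.1.** *If $f$ is a second-order point and $\operatorname{rank}c\le r$, then $\langle m-f,c-f\rangle\le\frac\Gamma2\|c-f\|^2$.*

*Proof.* We may assume $\operatorname{rank}f=r$. Define $E$ by $\langle E,D\rangle_*=\langle m-f,D\rangle$. Take a singular value decomposition $f=\sum_k\sigma_k\phi_k\otimes y_k$ for $\|\cdot\|_*$, with $\sigma_r$ smallest. By (4), both singular spaces of $E$ are orthogonal to those of $f$.

Let $\xi,y$ be unit vectors in these two orthogonal complements. Apply (4) with $N=\xi\langle\phi_r,\cdot\rangle_1/\sigma_r$ and $\eta=\phi_r\otimes y$:
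$$2\langle E,\xi\otimes y\rangle_*/\sigma_r\le\|\xi\otimes y_r+\phi_r\otimes y\|^2\le2\Gamma.$$
So every singular value of $E/\Gamma$ is at most $\sigma_r$. By the Eckart–Young theorem, $f$ is a best rank-$r$ approximation of $f+E/\Gamma$ in $\|\cdot\|_*$. Expanding $\|E/\Gamma\|_*^2\le\|E/\Gamma-(c-f)\|_*^2$ and using $\|\cdot\|_*\le\|\cdot\|$ proves the claim. ∎

The next lemma allows an arbitrary Hilbert norm on $\mathcal H'\otimes\mathcal V'$ that induces the product topology, with $\mathcal V'$ finite-dimensional. Write $\psi(h,y)=\|h\otimes y\|^2$.

**Lemma B.2** (Traps at width one). *If $\psi$ is not a function of $h$ times a function of $y$, then some target has a trap at width one.*

*Proof.* Some cross ratio
$$\gamma=\frac{\psi(h_1,y_2)\,\psi(h_2,y_1)}{\psi(h_1,y_1)\,\psi(h_2,y_2)}$$
exceeds 1. Maximize it over the two planes spanned by these vectors, and normalize so that $\psi(h_1,y_1)=\psi(h_2,y_2)=1$.

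At the maximum, $h_1,h_2$ are generalized eigenvectors of $\psi(\cdot,y_1)$ and $\psi(\cdot,y_2)$ on their plane, with distinct eigenvalues. The same holds for $y_1,y_2$. Hence $f_0=h_1\otimes y_1$ is orthogonal to both $h_2\otimes y_1$ and $h_1\otimes y_2$.

Let $\xi$ range over $\{\xi:\xi\otimes y_1\perp f_0\}$ and $\eta$ over $\{\eta:h_1\otimes\eta\perp f_0\}$. Fix $t$ with $\gamma^{-1/2}<|t|<1$. Define $e$ to be orthogonal to $h_1\otimes\mathcal V'+\mathcal H'\otimes y_1$ and to satisfy
$$\langle e,\xi\otimes\eta\rangle=\langle\xi\otimes y_1,h_1\otimes\eta\rangle+\frac t{\sqrt\gamma}\langle\xi\otimes y_1,h_2\otimes y_1\rangle\langle h_1\otimes\eta,h_1\otimes y_2\rangle.\tag{8}$$
Set $m=f_0+e$. A rank-one element near $f_0$ has the form $f_0+D$, where
$$D=zf_0+\xi\otimes y_1+h_1\otimes\eta+\frac{\xi\otimes\eta}{1+z}.$$
By (8) and the Cauchy–Schwarz inequality, the loss increases by
$$\|D\|^2-2\langle e,D\rangle\ge z^2+(1-|t|)\big(\psi(\xi,y_1)+\psi(h_1,\eta)\big)-O(\|D\|^3).$$
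So $f_0$ is a stable minimum, with loss $\|m\|^2-1$.

By (8), one choice of the sign of $t$ gives $|\langle m,h_2\otimes y_2\rangle|\ge|t|\sqrt\gamma$. A multiple of $h_2\otimes y_2$ then has loss at most $\|m\|^2-t^2\gamma<\|m\|^2-1$. ∎

**Lemma B.3** (Padding). *Let $\mathcal F\subset\mathcal H$ and $\mathcal V_0\subset\mathcal V$ have dimension $r-1$. Give $(\mathcal H/\mathcal F)\otimes(\mathcal V/\mathcal V_0)$ the quotient norm. Suppose a target $\bar m$ there, with loss $\bar{\mathcal L}$, has a stable minimum $\bar f_0$ at width one. Let $\operatorname{rank}\bar f_1\le1$ and $\epsilon>0$. Then some target in $\mathcal H\otimes\mathcal V$ has a width-$r$ stable minimum of loss $\bar{\mathcal L}(\bar f_0)$, and optimal width-$r$ loss at most $\bar{\mathcal L}(\bar f_1)+\epsilon$.*

*Proof.* Choose closed complements of $\mathcal F$ and $\mathcal V_0$, and write $f$ in blocks. The block $f^{00}\in\mathcal F\otimes\mathcal V_0$ is a square matrix, and $f^{11}$ is the image of $f$ in the quotient. If $f^{00}$ is invertible, then $\operatorname{rank}f\le r$ exactly when the Schur complement
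$$\bar f=f^{11}-f^{10}(f^{00})^{-1}f^{01}$$
has rank at most one.

Put $f_0=(\tau I)\oplus\bar f_0$, and let $m-f_0$ be the minimum-norm lift of $\bar m-\bar f_0$. For $f=f_0+D$, let $D^\parallel$ be the orthogonal projection of $D$ onto the kernel of the quotient map. Then
$$\mathcal L(f)=\|D^\parallel\|^2+\bar{\mathcal L}(f^{11}),\qquad f^{11}-\bar f=O(\|D\|^2/\tau),$$
uniformly over bounded $D$ as $\tau\to\infty$. Quadratic growth at $\bar f_0$ therefore gives
$$\mathcal L(f)-\mathcal L(f_0)\ge\big(\epsilon_0-O(1/\tau)\big)\|D\|^2$$
for small feasible $D$, with $\epsilon_0>0$ independent of $\tau$.

For the competitor, let $D$ be the minimum-norm lift of $\bar f_1-\bar f_0$. Change the $11$ block of $f_0+D$ by $O(1/\tau)$ so that its Schur complement is $\bar f_1$. Taking $\tau$ large proves both claims. ∎

***Proof of Theorem 3.2.*** Let $\theta=\Gamma/2<1$, $d=c-f$ and $e'=m-c$. Lemma B.1 says that $(1-\theta)\|d\|^2\le-\langle e',d\rangle$. So $d$ lies within $\|e'\|/(2-2\theta)$ of $-e'/(2-2\theta)$, and
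$$\|m-f\|=\|e'+d\|\le\frac\theta{1-\theta}\|e'\|.$$
This proves the upper bound and (i)⇒(ii). A trap is a second-order point, so (ii)⇒(iii).

Now let $\Gamma>1$, with the maximum in (1) attained by arms $a,b$. Choose a plane $\mathcal H_2$ on which their cross ratio exceeds 1 and is arbitrarily close to $\Gamma$. Choose $\mathcal F$ of dimension $r-1$ orthogonal to $\mathcal H_2$ in both arms. In finite dimension, generalized eigenvectors of $(\Sigma_a,\Sigma_b)$ provide both spaces. In infinite dimension, orthogonality imposes only four linear constraints.

*Free heads.* Let $\mathcal V_0$ be spanned by $r-1$ coordinates other than $a,b$. The quotient norm is a sum over the remaining arms, and the norms of arms $a,b$ on $\mathcal H_2$ are unchanged.

Run the construction of Lemma B.2 with $y_1=\mathbf 1_a$, $y_2=\mathbf 1_b$ and the two generalized eigenvectors in $\mathcal H_2$. These have the required orthogonality. The first term of (8) vanishes, so $e$ is supported on arm $b$ and has rank one. The trap has loss $\|e\|^2\ge t^2\gamma$, while the competitor $e$ has loss $\|f_0\|^2=1$. Since $t^2\gamma$ can be arbitrarily close to $\Gamma$, Lemma B.3 gives the stated ratio.

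*Angle-based heads.* Since $K\ge r+2$, there is a set $T$ of $r$ arms avoiding $a,b$. Let $\mathcal V_0$ consist of the vectors in $\mathcal V$ supported on $T$, and fix $k\in T$.

Every $D$ in the kernel $\mathcal F\otimes\mathcal V+\mathcal H\otimes\mathcal V_0$ has $D_a,D_b\in\mathcal F$. Put $R(h)=\min_D\|D-h\otimes\mathbf 1_k\|^2$, minimizing over this kernel. For $h\in\mathcal H_2$, the quotient norm satisfies
$$\begin{aligned}\psi(h,\mathbf 1_a-\mathbf 1_b)&=\|h\|_a^2+\|h\|_b^2,\\ \psi(h,\mathbf 1_a-\mathbf 1_k)&=\|h\|_a^2+R(h),\\ \psi(h,\mathbf 1_b-\mathbf 1_k)&=\|h\|_b^2+R(h).\end{aligned}$$
If $\psi$ were a product, then $\|h\|_a^2-\|h\|_b^2$ would be a multiple of $\|h\|_a^2+\|h\|_b^2$ on $\mathcal H_2$. The two norms would be proportional there, contrary to the choice of $\mathcal H_2$. So Lemmas B.2 and B.3 give a trap, which proves (iii)⇒(i). ∎

# C Proofs of Theorems 3.3 and 3.4

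***Proof of Theorem 3.4.*** By Lemma A.1 we may assume $\operatorname{rank}f=r$. Let $U=\operatorname{span}\{c_a\}$. For $N:S\to U$ and $Y:U\to S$, put
$$\beta(N,Y)=\langle e,NYc\rangle-\langle Nf,Yc\rangle.$$
This form has rank at most $rs$, and (5) gives $|\beta|\le\|Nf\|\|Yc\|$. By (6), its trace is $r\langle e,c\rangle-\langle f,c\rangle$. Also by (6), the squared tensor norm in Lemma A.2 equals
$$\sum_{a,b}\|c_b\|_a^2\|f_a\|_b^2\le\Gamma\|c\|^2\|f\|^2.$$
Hence $\langle m,c\rangle\le(\sqrt{\Gamma s/r}+1+1/r)\|f\|\|c\|$. Finally, $\mathcal E(c)\le\langle m,c\rangle^2/\|c\|^2$ for $c\ne0$, and $\mathcal E(f)=\|f\|^2$ by (4). ∎

Exact recovery needs a version of this bound in which both $f$ and $c$ are replaced by their difference.

**Lemma C.1** (Localized trace inequality). *Let $f$ be a second-order point, $\operatorname{rank}c\le s$, $d=c-f$ and $\mathcal H_0=S+U$. Let $e$ be the orthogonal projection of $m-f$ onto $\mathcal H_0\otimes\mathcal V$. Then*
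$$r\langle e,d\rangle\le2\sqrt{\Gamma rs}\,\|d\|^2+5\Gamma s\,\|e\|\|d\|.\tag{9}$$

*Proof.* If $\operatorname{rank}f<r$, then $e=0$. Otherwise (4) and (5) hold for this $e$ whenever $N$ has range in $\mathcal H_0$.

*Step 1: the directions.* Let $q:\mathcal H_0\to\mathcal Z=\mathcal H_0/U$ be the quotient map, and let $|\cdot|_a$ be the quotient norms. Let $\iota_a$ be the isometric lift of $\mathcal Z$ onto the $a$-orthogonal complement of $U$. Let $P_a$ and $P_a^U$ be the $a$-orthogonal projections onto $S$ and $U$.

The map $J_a=P_a\iota_a:\mathcal Z\to S$ satisfies $\|J_az\|_a\le|z|_a$, and
$$\tau_a:=\operatorname{tr}(qJ_a)=r-\operatorname{tr}(P_aP_a^U)\in[r-s,r].$$

For angle-based heads and $h\in S$, let $Th=(T_ah)_a$ be the minimum-norm element of $S^K$ whose components sum to $h$. For free heads put $T=0$. Given $Y:\mathcal H_0\to\mathcal Z$, define
$$\eta_a(Y)=J_aYd_a-T_a\sum_bJ_bYd_b.$$
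This is the orthogonal projection of $(J_aYd_a)_a$ onto $S\otimes\mathcal V$. Therefore $\|\eta(Y)\|^2\le\sum_a|Yd_a|_a^2$.

*Step 2: bounding the trace.* For $N:\mathcal Z\to\mathcal H_0$, put $\beta(N,Y)=\langle e,Nq\,\eta(Y)\rangle$. Since $qc=0$, we have $Nqf=-Nqd$. So (5) gives
$$|\beta(N,Y)|\le2\|Nqd\|\Big(\sum_a|Yd_a|_a^2\Big)^{1/2}.$$
By (4), $\beta(N,\cdot)=0$ when $N$ has range in $S$. Hence
$$\operatorname{rank}\beta\le\dim\mathcal Z\cdot\dim(\mathcal H_0/S)\le rs.$$
Lemma A.2, (6) and (1) now yield
$$\sum_i\beta(N_i,Y_i)\le2\sqrt{rs}\Big(\sum_{a,b}\|d_b\|_a^2\,|qd_a|_b^2\Big)^{1/2}\le2\sqrt{\Gamma rs}\,\|d\|^2.\tag{10}$$

*Step 3: computing the trace.* By (6), the left side of (10) equals
$$\sum_a\tau_a\langle e_a,d_a\rangle_a-\Xi,\qquad\Xi=\sum_{a,b}\operatorname{tr}(qT_aJ_b)\,\langle e_a,d_b\rangle_a.$$
The first sum is at least $r\langle e,d\rangle-s\|e\|\|d\|$. It remains to prove $|\Xi|\le4\Gamma s\|e\|\|d\|$. For free heads, $\Xi=0$.

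*Step 4: the sum-to-zero correction.* For angle-based heads $\sum_bd_b=0$, so we may replace $J_b$ in $\Xi$ by
$$J_b-J_1=(P_b-P_1)\iota_b+P_1(\iota_b-\iota_1).$$
This map has rank at most $2s$, because $P_b-P_1$ vanishes on $S$ and $\iota_b-\iota_1$ has range in $U$. By (3), its norm from $|\cdot|_b$ to $\|\cdot\|_1$ is at most $2/\sqrt{\lambda_b}$.

Its singular value decomposition thus has the form $\sum_{l\le2s}h_{bl}\,\zeta_{bl}(\cdot)$. Here $h_{bl}\in S$, $\|h_{bl}\|_1\le2/\sqrt{\lambda_b}$, and the functionals $\zeta_{bl}$ have norm at most 1 for $|\cdot|_b$. Using (1) and then the Cauchy–Schwarz inequality in $a$,
$$|\Xi|\le\sum_{a,b,l}\|e_a\|_a\|d_b\|_a\|T_ah_{bl}\|_b\le\sqrt\Gamma\,\|e\|\sum_{b,l}\|d_b\|_b\,\|Th_{bl}\|.$$

Put $\Lambda=\sum_a1/\lambda_a$. Comparing $Th$ with $(h/(\lambda_a\Lambda))_a$ and using (3) gives $\|Th\|^2\le\Gamma\|h\|_1^2/\Lambda$. Therefore
$$|\Xi|\le4\Gamma s\|e\|\sum_b\frac{\|d_b\|_b}{\sqrt{\lambda_b\Lambda}}\le4\Gamma s\|e\|\|d\|.\qquad∎$$

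***Proof of Theorem 3.3(i) and (ii).*** Elements of $\mathcal H_0\otimes\mathcal V$ have rank at most $r+s$. So $\|e-d\|\le\nu:=\nu(c)$. Under (i), inequality (9) gives
$$\|d\|^2-\nu\|d\|\le\tfrac25\|d\|^2+\tfrac15(\|d\|+\nu)\|d\|.$$
Under (ii), Lemma B.1 gives $\|d\|^2-\nu\|d\|\le\frac23\|d\|^2$. In both cases $\|d\|\le3\nu$. ∎

***Extension to other losses.*** The vector $-\nabla\mathcal R(f)/\alpha^+$ satisfies the two conditions at the start of the proof of Lemma A.1. So its projection $e$ onto $\mathcal H_0\otimes\mathcal V$ satisfies (9). Put $\rho=\alpha^-/\alpha^+$ and $\nu'=\nu/\alpha^+$. The curvature bounds give
$$\langle e,d\rangle\ge\rho\|d\|^2-\nu'\|d\|,\qquad\|e\|\le\|d\|+\nu'.$$
With $\Gamma s/r\le\rho^2/25$, inequality (9) yields $\rho\|d\|-\nu'\le\frac35\rho\|d\|+\frac15\nu'$. This is $\|d\|\le3\nu/\alpha^-$. ∎

***Proof of Theorem 3.3(iii).*** Write $m_a=y_ah$ and suppose $f\ne m$. Then $\operatorname{rank}f=r$ and $f_a=P_am_a$, so $h\notin S$. In coordinates on $S\oplus\mathbb Rh$, write
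$$\Sigma_a^{-1}=k_a\begin{pmatrix}Q_a&\beta_a\\\beta_a^T&1\end{pmatrix},\qquad Q_a\succ\beta_a\beta_a^T,\qquad\omega_a=y_a^2/k_a.$$
By (7), $G(z)=\sum_a\omega_a/(1+2\beta_a^Tz+z^TQ_az)$. Since $\nabla^2G(0)\succeq0$,
$$\sum_a\omega_aQ_a\preceq4\Omega,\qquad\Omega:=\sum_a\omega_a\beta_a\beta_a^T.$$
In particular $\Omega\succ0$. Put $t_a=\Omega^{-1}\beta_a$, so that $\sum_a\omega_at_at_a^T=\Omega^{-1}$.

Inversion, scaling and restriction do not increase cross ratios, so the $Q_a$ have cross ratio at most $\Gamma$. Symmetrizing in $a,b$ and applying the arithmetic–geometric mean inequality,
$$4r\ge\sum_{a,b}\omega_a\omega_b\,t_a^TQ_bt_a\ge\frac1{\sqrt\Gamma}\Big(\sum_a\omega_a\sqrt{t_a^TQ_at_a}\Big)^2\ge\frac1{\sqrt\Gamma}\Big(\sum_a\omega_a\beta_a^Tt_a\Big)^2=\frac{r^2}{\sqrt\Gamma}.$$
Hence $r\le4\sqrt\Gamma$. ∎

# D Proof of Theorem 3.5

We verify stability for free heads. In both examples the target, the stable minimum and the competitor sum to zero over the arms. The conclusions therefore hold for angle-based heads as well. We omit a common positive factor from all norms.

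**(i)** Let $X$ be uniform on $\{1,\dots,r+s\}$ and put $\omega=\sqrt{\Gamma_0}$. The arms are $(j,\pm)$ for $j\le r+s$. Give arm $(j,\pm)$ propensity proportional to 1 at $x=j$ and to $\omega$ elsewhere. Then $\Gamma_\infty=\Gamma_0$.

Let $m_{(j,\pm)}=\pm\mathbf 1_j$ for $j\le r$, and $m_{(j,\pm)}=\pm\sqrt\gamma\,\mathbf 1_j$ for $j>r$. Up to $O(\|Z\|^3)$, an arm with $j\le r$ contributes $\omega\sum_iZ_{ji}^2$ to $G(Z)$. An arm with $j=r+i$ contributes $\gamma-(\gamma/\omega)\sum_kZ_{ki}^2$. Thus
$$G(Z)=G(0)+2(\omega-\gamma/\omega)\|Z\|_F^2+O(\|Z\|^3).$$
So $f_0=f^0$, which retains the arms with $j\le r$, is a stable minimum.

Put $c=m-f_0$. Then $\mathcal E(f_0)=2r$ and $\mathcal E(c)=2\gamma s$. Also $\|f_0-c\|^2=2r+2\gamma s$ and $\nu(c)^2\le2r$. Hence (2) fails when $\gamma s>8r$.

**(ii)** Put $\omega=\sqrt{\Gamma_0/7}\ge3$. The arms are $a=(k,i,\epsilon,\epsilon')$, with $k\le r$, $i\le s$ and signs $\epsilon,\epsilon'$. They are equally likely, and $X\mid A=a\sim N(0,\Sigma_a)$ on $\mathbb R^{r+s}$. The matrix $\Sigma_a^{-1}$ equals $I/\omega$, except on the coordinates $(k,r+i)$, where it is
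$$\begin{pmatrix}2&\epsilon\\\epsilon&1\end{pmatrix}.$$
Its spectrum lies in $[1/\omega,\,2.62]$, so $\Gamma\le(2.62\,\omega)^2\le\Gamma_0$.

Take $m_a(x)=\epsilon'x_{r+i}$, which has rank $s$. Expanding the inverse in (7), arm $a$ contributes
$$1-2\epsilon Z_{ki}+2Z_{ki}^2+\omega\sum_{i'\ne i}Z_{ki'}^2-\frac1\omega\sum_{k'\ne k}Z_{k'i}^2+O(\|Z\|^3).$$
Summing over the arms,
$$G(Z)=G(0)+4\Big(2+(s-1)\omega-\frac{r-1}\omega\Big)\|Z\|_F^2+O(\|Z\|^3).$$
The coefficient is positive in the stated range of $r$.

The projections $f^0_a(x)=-\epsilon\epsilon'x_k$ have rank $r$, so $f^0$ is a stable minimum. Its loss is positive, while the optimal loss is zero because $r\ge s$. So $f^0$ is a trap.

Flipping both signs preserves the fitted score and negates the true mean outcome. The rule at $f^0$ therefore has value zero, as does uniform allocation. ∎

# E Proof of Theorem 3.6

Condition on the covariates and treatments, which fixes the weights. For $D\in\mathcal H\otimes\mathcal V$,
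$$\langle m-\delta,D\rangle=\frac1n\sum_iw_i\big(\mu(x_i)+\varepsilon_i\big)D_{a_i}(x_i).$$
The term in $\mu$ is at most $b_n\|D\|$. The noise term is a process in $D$ whose increments are sub-Gaussian with parameter $\sigma\sqrt{\bar w/n}\,\|D-D'\|$.

By [20, Lemma 3.1], the $p\times K$ matrices of rank at most $k$ and unit Frobenius norm have a $u$-net of size at most $(9/u)^{(p+K+1)k}$. Apply this to $\|\cdot\|_*$ with $k=r+s\le2r$, and add a net for the radius. By (3), the set $\{\|D\|\le1,\ \operatorname{rank}D\le k\}$ has metric entropy at most $Cr(p+K)\log(e\Gamma/u)$ at each scale $u\le1$.

Dudley's tail bound [21, Theorem 8.1.6] then gives, with probability at least $1-\alpha$,
$$\nu(\delta)\le b_n+C\sigma\sqrt{\bar w/n}\,\Big(\sqrt{r(p+K)\log(e\Gamma)}+\sqrt{\log(2/\alpha)}\Big).$$
Theorem 3.3 with $c=\delta$ completes the proof. ∎
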